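# Stable Regions of Marked Renewal Processes and Their Dependence on the Interarrival Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A region of the plane is stable for a stationary marked renewal process if almost surely only finitely many points fall in it. We ask how the family of stable regions depends on the interarrival law, which is assumed to have a finite mean. We prove that every region stable for one law is stable for a second if and only if the $p$-th moment of every nonnegative shot noise under the first is at most a constant times its value under the second. Any single $p>1$ can be used. We then identify two extreme cases. The stable regions are those of the Poisson process if and only if the law satisfies Cramér's condition, which is also exactly when they do not depend on the arrival rate. For a finitely supported law the family is maximal, and we find all the laws that share it. In particular, different laws on one finite, rationally independent set never have the same stable regions.

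## 1 Introduction

Let $G$ be a probability law on $(0,\infty)$ with finite mean, and let $\dots<A_0\le 0<A_1<\dots$ be the epochs of a stationary renewal process with interarrival law $G$. Attach to them i.i.d. real marks $V_n$, independent of the epochs, and put $\mathcal M_G=\{(A_n,V_n):n\in\mathbb Z\}$. A *region* is a Borel subset of $\mathbb R^2$. Following Blanchet and Dong [2], we call a region $B$ *stable* if $|\mathcal M_G\cap B|<\infty$ almost surely. We write $\mathrm{St}(G)$ for the family of stable regions.

The regions sampled in [2] lie inside $\{(t,v):|v|\ge|t|^\alpha\}$. By the law of large numbers and the Borel–Cantelli lemmas, this set is stable exactly when $E|V_1|^{1/\alpha}<\infty$, whatever $G$ is. One might guess that stability never depends on $G$ and simply means a finite expected number of points. The guess is false. This leads to the question of this paper: **when do two interarrival laws have the same stable regions?**

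Our answer has three parts.

i) For any two laws with finite means, $\mathrm{St}(G)\subset\mathrm{St}(H)$ is equivalent to a linear inequality between hitting probabilities. It is also equivalent to a comparison of shot noise moments of one order $p>1$, and hence of all such orders (Section 2).

ii) Stability coincides with finiteness of the expected number of points if and only if $G$ satisfies Cramér's condition
$$\limsup_{|\xi|\to\infty}\Big|\int e^{i\xi x}G(dx)\Big|<1.\tag{C}$$
We apply this to infinite server queues with time dependent service (Section 3).

iii) The stable regions are insensitive to the arrival rate if and only if (C) holds. If $G$ has finite support, then $\mathrm{St}(G)\subset\mathrm{St}(H)$ forces equality, and we describe explicitly all finite mean laws $H$ for which this occurs. For such $G$, the changes of rate that preserve the stable regions are the positive elements of a number field (Section 4).

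For the laws not covered by ii) and iii), we have the criterion in i) but no more explicit classification.

### Relevant literature

Exact sampling on stable regions is developed in [2, 3], and in [4, Section 5.2] for integrable thinnings of renewal processes with bounded failure rate. In these works the expected number of points is finite by assumption.

The closest predecessors of ii) are Chung and Derman [6] and Derman [7]. They show that an aperiodic integer walk with finite positive mean visits every infinite set of positive integers infinitely often. They also give versions for sets of infinite Lebesgue measure, under regularity assumptions on a continuous step law. They allow negative steps, which we do not. When some convolution power of $G$ has an absolutely continuous component, the test in ii) follows from Stone's decomposition of the renewal measure [15] and the second moment method. Condition (C) is weaker, since it covers the Cantor distribution, and we show that it cannot be weakened further.

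Several sufficient conditions are known for two processes to avoid the same sets. Benjamini, Pemantle and Peres [1] estimate hitting probabilities by capacities within a factor of two. They deduce that Markov chains with comparable Green functions have the same transient sets. Orey [12] and Hawkes [9] compare polar sets of Lévy processes through their exponents. We have not found the necessity statements in i) and ii), or the classification in iii), in earlier work.

We borrow several devices. Lemma 1 uses random translates as in the maximal principles of Stein [14] and Sawyer [13]. Lemma 2 combines the equilibrium measure argument of [1] with Kac's moment formula [10]. Lemma 3 is a martingale analogue of Maz'ya's capacitary strong type inequality [11]. Lemma 4 is a transference argument in the manner of Calderón [5].

## 2 Comparing the stable regions of two renewal processes

The following hypotheses are in force throughout.

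**Assumptions:**

**A1)** Interarrival laws $G,H,\dots$ live on $(0,\infty)$ and have finite means $\mu_G,\mu_H,\dots$. We put $\lambda_G=1/\mu_G$.

**A2)** The marks have a fixed law $F$, common to all the processes. It is arbitrary and may be degenerate. We put $\nu(dt,dv)=dt\,F(dv)$.

Let $X\sim G$ and $Y\sim H$. Let $(S_k)$ and $(T_k)$ be two sided random walks with these steps and $S_0=T_0=0$. The renewal measure is $U_G=\sum_{k\ge0}G^{*k}$. A region is *short* if its time coordinate is bounded. For a region $B$ and a Borel function $w\ge0$ on $\mathbb R^2$, write
$$Z_n=(A_n,V_n),\qquad h_G(B)=P(\mathcal M_G\cap B\neq\emptyset),\qquad \mathcal M_G(w)=\sum_n w(Z_n).$$
The positive constants $c,C$ may change from line to line.

We use the following standard facts. The process $\mathcal M_G$ is ergodic under time shifts, and its law is invariant under time reversal. The epoch $A_1$ has density $\lambda_GP(X>t)$. The number of points in a short region has all moments, and $U_G([0,t])/t\to\lambda_G$. For $z=(t,v)$ put $Z^z_0=z$ and $Z_k^z=(t+S_k,V_k)$ for $k\ne0$. Campbell's formula states that, for measurable $\Psi\ge0$,
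$$E\sum_n\Psi\big((Z_{n+k})_{k\in\mathbb Z}\big)=\lambda_G\int E\,\Psi\big((Z^z_k)_{k\in\mathbb Z}\big)\,\nu(dz).\tag{1}$$
In particular $E|\mathcal M_G\cap B|=\lambda_G\nu(B)$. Since short regions are stable,
$$B\in\mathrm{St}(G)\iff h_G(B\cap\{|t|>L\})\to0\ \text{ as }L\to\infty.\tag{2}$$

For Borel $g\ge0$ on $\mathbb R$, define
$$\gamma_g(s)=\int g(t)g(t+s)\,dt,\qquad \mathcal E_G(g)=\int\gamma_g\,dU_G=\sum_{k\ge0}E\gamma_g(S_k).$$
If $g(t)=\int w(t,v)F(dv)$, then (1) gives
$$E\mathcal M_G(w)^2=\lambda_G\Big(\int w^2d\nu+2\sum_{k\ge1}E\gamma_g(S_k)\Big).$$
Since $\gamma_g(0)\le\int w^2d\nu$, it follows that
$$\frac{\lambda_G}{2}\Big(\int w^2d\nu+\mathcal E_G(g)\Big)\le E\mathcal M_G(w)^2\le2\lambda_G\Big(\int w^2d\nu+\mathcal E_G(g)\Big).\tag{3}$$

**Theorem 1.** *The following are equivalent.*

(a) $\mathrm{St}(G)\subset\mathrm{St}(H)$.

(b) *There is $C$ such that $h_H(B)\le Ch_G(B)$ for all regions $B$.*

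(c) *For every $p\in(1,\infty)$ there is $C_p$ such that $\|\mathcal M_G(w)\|_p\le C_p\|\mathcal M_H(w)\|_p$ for all Borel $w\ge0$.*

(d) *The assertion in* (c) *holds for some $p\in(1,\infty)$.*

(e) *There is $C$ such that $\mathcal E_G(g)\le C\mathcal E_H(g)$ for all Borel $g\ge0$.*

Condition (e) does not involve the marks, so the validity of (a) does not depend on $F$. The next two subsections give the proof.

### 2.1 From stability to hitting probabilities

The first lemma turns the qualitative statement (a) into an inequality.

**Lemma 1.** *Condition* (a) *implies* (b).

*Proof.* Suppose that (b) fails, and fix $j\ge1$. There is a region $B$ with $h:=h_H(B)>2^jh_G(B)$. By truncation we may take it short. Let $n=\lceil1/h\rceil\le2/h$, and translate $B$ in time by $n$ independent amounts, each uniform on $[0,L]$. Given $\mathcal M_H$, these translates are hit independently, each with probability
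$$\hat h_L=\frac1L\int_0^L1\{\mathcal M_H\cap(B+(s,0))\ne\emptyset\}\,ds.$$
The ergodic theorem gives $\hat h_L\to h$ almost surely. So the probability that $\mathcal M_H$ hits the union tends to $1-(1-h)^n\ge1-e^{-1}$.

Hence some deterministic union $B_j$ of $n$ translates satisfies
$$h_H(B_j)\ge\tfrac12,\qquad h_G(B_j)\le nh_G(B)\le2^{1-j}.$$
After one more shift, $B_j\subset\{t>j\}$. Almost surely $\mathcal M_G$ hits only finitely many of the short regions $B_j$, so $\bigcup_jB_j\in\mathrm{St}(G)$. By (2), this union is not in $\mathrm{St}(H)$. ∎

### 2.2 Hitting probabilities and moments

We first represent a hitting probability by a shot noise whose moments all have the same order.

**Lemma 2.** *Let $B$ be short, and let $e(z)=1_B(z)P(Z^z_k\notin B\text{ for all }k\ge1)$. Then $E\mathcal M_G(e)=h_G(B)$, and $E\mathcal M_G(e)^r\le r!\,h_G(B)$ for integers $r\ge1$.*

*Proof.* If $B$ is hit, exactly one point is the last in $B$. So (1) gives $\lambda_G\int e\,d\nu=h_G(B)$.

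For $k\ge0$, $Ee(Z^z_k)$ is the probability that $k$ is the last index with $Z^z_k\in B$. Thus $\sum_{k\ge0}Ee(Z_k^z)\le1$ for every $z$. Ordering the indices and using (1),
$$E\mathcal M_G(e)^r\le r!\,\lambda_G\int e(z)\sum_{0\le k_2\le\dots\le k_r}E\big[e(Z^z_{k_2})\cdots e(Z^z_{k_r})\big]\,\nu(dz).$$
Sum over $k_r,k_{r-1},\dots,k_2$ in turn. By the Markov property, each sum contributes a factor at most one. ∎

In the other direction, we represent a moment by a function whose maximum over the process is controlled.

**Lemma 3.** *Let $p>1$ and $q=p/(p-1)$. Let $w\ge0$ be bounded and vanish outside a short region. Put $\Phi=\mathcal M_G(w)$ and*
$$u(z)=1\{w(z)>0\}\,E\Big(\sum_{k\in\mathbb Z}w(Z_k^z)\Big)^{p-1}.$$
*Then $E\Phi^p=\lambda_G\int wu\,d\nu$ and $\|\sup_nu(Z_n)\|_q\le2^pp\,\|\Phi\|_p^{p-1}$.*

*Proof.* The identity is (1) applied to $\Phi^p=\sum_nw(Z_n)\Phi^{p-1}$.

Define $u_+$ and $u_-$ like $u$, with the sum restricted to $k\ge0$ and to $k\le0$ respectively. Then $u\le2^{p-1}(u_++u_-)$. By stationarity we may assume that $w$ vanishes for $t\le0$. Then $u_+(Z_n)=0$ for $n\le0$. For $n\ge1$ the Markov property gives
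$$u_+(Z_n)\le E[\Phi^{p-1}\mid Z_1,\dots,Z_n].$$
Doob's inequality in $L^q$ yields $\|\sup_nu_+(Z_n)\|_q\le p\|\Phi^{p-1}\|_q=p\|\Phi\|_p^{p-1}$. Time reversal gives the same bound for $u_-$. ∎

*Proof of Theorem 1.* Lemma 1 and (2) show that (a) and (b) are equivalent.

(b)⇒(c). By monotone convergence it suffices to treat $w$ as in Lemma 3, and then $\|\Phi\|_p<\infty$. Applying (b) to the regions $\{u>s\}$ and integrating in $s$ gives
$$\Big\|\sup_{\mathcal M_H}u\Big\|_q\le C^{1/q}\Big\|\sup_{\mathcal M_G}u\Big\|_q .$$
The intensities of both processes are multiples of $\nu$. Therefore, by Hölder's inequality and Lemma 3,
$$\|\Phi\|_p^p=\frac{\lambda_G}{\lambda_H}E\mathcal M_H(wu)\le\frac{\lambda_G}{\lambda_H}\|\mathcal M_H(w)\|_p\,C^{1/q}2^pp\,\|\Phi\|_p^{p-1}.$$
This proves (c).

(c)⇒(e)⇒(d). For the first implication, take $p=2$ and $w(t,v)=g(t)$ in (3), noting that $\int g^2\le\mathcal E_H(g)$. The second, with $p=2$, is immediate from (3).

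(d)⇒(b). Let $B$ be short, and let $e$ be the function of Lemma 2 for the law $H$. Since $x^p\le x+x^{\lceil p\rceil}$, we have $E\mathcal M_H(e)^p\le Ch_H(B)$. Also, $\mathcal M_G(e)$ vanishes unless $\mathcal M_G$ hits $B$. Hence
$$\frac{\lambda_G}{\lambda_H}h_H(B)=E\mathcal M_G(e)\le\|\mathcal M_G(e)\|_p\,h_G(B)^{1-1/p}\le C\,h_H(B)^{1/p}h_G(B)^{1-1/p}.$$
This is (b) for short regions. Increasing limits give the general case. ∎

## 3 Application to the integral test and the infinite server queue

A region with $\nu(B)<\infty$ is stable for every law, and the Poisson process has no other stable regions. So the Poisson family is the smallest possible. We now determine which laws attain it.

### 3.1 The integral test

**Theorem 2.** *We have $\mathrm{St}(G)=\{B:\nu(B)<\infty\}$ if and only if $G$ satisfies* (C). *In that case every region with $\nu(B)=\infty$ contains infinitely many points almost surely.*

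*Proof.* For the unit exponential law, $\mathcal E(g)=\int g^2+\frac12(\int g)^2$. By Theorem 1, the first assertion says that (C) is equivalent to
$$\mathcal E_G(g)\le C\Big(\int g^2+\Big(\int g\Big)^2\Big)\quad\text{for all Borel }g\ge0.\tag{4}$$
Let $\varphi(\xi)=Ee^{i\xi X}$. For bounded, compactly supported $g\ge0$ we have $\gamma_g(s)=\frac1{2\pi}\int|\hat g(\xi)|^2e^{i\xi s}d\xi$. So for $\delta>0$,
$$\sum_{k\ge0}(1+\delta)^{-k-1}E\gamma_g(S_k)=\frac1{2\pi}\int|\hat g(\xi)|^2\,\mathrm{Re}\frac1{1+\delta-\varphi(\xi)}\,d\xi.\tag{5}$$
The integrand is nonnegative, and the left side increases to $\mathcal E_G(g)$ as $\delta\downarrow0$.

*Suppose that* (C) *holds.* If $|\varphi(\xi)|=1$ for some $\xi\neq0$, the same is true at all integer multiples of $\xi$, which (C) excludes. Hence $r=\sup_{|\xi|\ge1}|\varphi(\xi)|<1$, and the range $|\xi|\ge1$ contributes at most $(1-r)^{-1}\int g^2$ to (5).

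Let $g_0=1_{[0,1]}$. On $[-1,1]$ we have $|\hat g|^2\le2(\int g)^2|\hat g_0|^2$. By (5) for $g_0$, this range contributes at most $2(\int g)^2\mathcal E_G(g_0)\le2(\int g)^2U_G([0,1])$. Monotone convergence now gives (4).

*Suppose that* (C) *fails.* Choose $\xi_j$ such that $\varphi(\xi_j)\to z$ with $|z|=1$, and such that $\zeta_j=\xi_{j+1}-\xi_j\to\infty$. Then $E|e^{i\xi_jX}-z|^2\to0$, so $e^{i\zeta_jX}\to1$ in probability. Passing to a subsequence of $(\zeta_j)$, we may assume that this convergence is almost sure. Then $e^{i\zeta_jS_k}\to1$ almost surely for every $k$.

Fix $L>1$, and let $g_j$ be the indicator of
$$\{t\in[0,L]:\ \mathrm{dist}(\zeta_jt,2\pi\mathbb Z)\le\pi/L\}.$$
Then $\int g_j=\int g_j^2\to1$. Moreover $\gamma_{g_j}(s)\to(1-s/L)^+$ for each $s\ge0$ with $e^{i\zeta_js}\to1$. By Fatou's lemma,
$$\liminf_j\mathcal E_G(g_j)\ge\tfrac12U_G([0,L/2]).$$
Since $L$ is arbitrary, (4) fails.

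*The last assertion.* Let $b(x)$ be the probability that $(x+S_k,V_k)\in B$ for infinitely many $k\ge1$. The Hewitt–Savage law gives $b(x)\in\{0,1\}$, and clearly $b(x)=Eb(x+X)$. Under (C) the law $G$ is nonarithmetic, so bounded continuous solutions of this equation are constant (the Choquet–Deny theorem, see [8, Chapter XI]). By mollification, $b$ is almost everywhere constant.

Since $A_1$ has a density, the probability of infinitely many points in $B\cap\{t>0\}$ is zero or one. The same holds for negative times. If $B$ is not stable, one of these two probabilities is positive and therefore equals one. ∎

### 3.2 The infinite server queue

Suppose that a customer who arrives at time $t\le0$ with mark $v$ needs service $s(t,v)$, where $s\ge0$ is Borel. The value zero may represent a customer who is turned away. The number $Q$ of customers present at time zero counts the points of $\mathcal M_G$ in $\{t\le0,\ s(t,v)>|t|\}$. Its mean is the offered load
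$$m=\lambda_G\int_{-\infty}^0P(s(t,V_1)>|t|)\,dt.$$

**Corollary 1.** *Suppose that* (C) *holds. If $m=\infty$, then $Q=\infty$ almost surely. If $m<\infty$, then $EQ^r\le C(m+m^r)$ for each integer $r\ge1$, with $C$ independent of $s$. If* (C) *fails, there is a service rule $s$ with $m=\infty$ and $Q<\infty$ almost surely.*

*Proof.* Under (C), use Theorem 2, and compare with the moments of a Poisson variable by Theorem 1(c). If (C) fails, there is a stable $B$ with $\nu(B)=\infty$. By time reversal we may take $B\subset\{t\le0\}$. Put $s=(1+|t|)1_B$. ∎

**Example.** Let $X$ take the values $1$ and $\sqrt2$, and write $\langle x\rangle=\mathrm{dist}(x,\mathbb Z)$. Choose positive integers $q_j$ with $\langle q_j\sqrt2\rangle\le4^{-j}$, and set
$$D_j=\{t\in[2^j,2^{j+1}):\langle q_jt\rangle\le2^{-j}\},\qquad j\ge1.$$
Each $D_j$ has measure $2$. There are at most $2^j$ epochs in $[2^j,2^{j+1})$. So $D_j$ can be hit only if the first of them, $A$, satisfies $\langle q_jA\rangle\le2^{1-j}$. This has probability at most $2^{3-j}$, because $A-2^j$ has a density bounded by $1_{[0,2]}$. Thus $\bigcup_jD_j\times\mathbb R$ is stable, although its expected number of points is infinite.

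## 4 Application to sensitivity analysis of stability

We now perturb the model, first through the arrival rate and then through the whole interarrival law. For $\beta>0$, let $G_\beta$ be the law of $\beta X$.

### 4.1 Sensitivity to the arrival rate

For a fixed region, the integral test can fail only on a null set of rates.

**Proposition 1.** *If $\nu(B)=\infty$, then $B\notin\mathrm{St}(G_\beta)$ for almost every $\beta>0$. Consequently, $\mathrm{St}(G_\beta)=\mathrm{St}(G)$ for all $\beta>0$ if and only if $G$ satisfies* (C).

*Proof.* Realize $\mathcal M_{G_\beta}$ as $\{(\beta A_n,V_n)\}$. For $a>1$, the set $D$ of $\beta\in[1/a,a]$ for which $B$ is stable is Borel, by Fubini's theorem. Suppose that its Lebesgue measure $|D|$ is positive, and draw $\beta$ uniformly from $D$, independently of everything else.

The measure $\sum_{k\ge0}P(\beta S_k\in\cdot)$ gives mass at most $U_G([0,a])$ to $[0,1]$. At $s>1$ it has density
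$$\sum_{k\ge1}E\,\frac{1\{s/S_k\in D\}}{|D|\,S_k}\le\frac{a\,U_G([0,as])}{|D|\,s}\le C.$$

For each $L$, choose $B_L\subset B\cap\{|t|>L\}$ with $\nu(B_L)=1$, and let $N_L$ be the number of points in $B_L$. The function $g(t)=\int1_{B_L}(t,v)F(dv)$ satisfies $\gamma_g\le1$ and $\int\gamma_g=1$. So (3) bounds $EN_L^2$ uniformly in $L$, while $EN_L\ge\lambda_G/a$. By Cauchy–Schwarz, $\inf_LP(N_L>0)>0$. This contradicts the stability of $B$ for every $\beta\in D$.

If $\mathrm{St}(G_\beta)$ does not depend on $\beta$, it therefore contains no region of infinite measure, and Theorem 2 gives (C). The converse follows from Theorem 2, because (C) is invariant under scaling. ∎

### 4.2 Laws with finite support

From now on $G$ has finite support. Let $W\subset\mathbb R$ be the vector space over $\mathbb Q$ spanned by its atoms, and let $d=\dim W$. Call a $\mathbb Q$-linear map $\ell:W\to\mathbb R$ *centred* if $E\ell(X)=0$. For an atomic law $H$, let $\Gamma_H$ be the additive group generated by its atoms.

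**Theorem 3.** *Let $G$ have finite support, and let $H$ be any law satisfying* A1). *The following are equivalent.*

(a) $\mathrm{St}(G)\subset\mathrm{St}(H)$.

(b) $\mathrm{St}(G)=\mathrm{St}(H)$.

(c) *$H$ is concentrated on a finitely generated subgroup of $W$, its atoms span $W$, and every centred $\ell$ satisfies $E\ell(Y)^2<\infty$ and $E\ell(Y)=0$.*

Geometrically, the two walks live on commensurable lattices of rank $d$, drift in the same direction, and have finite variance across that direction. No second moment is required of $Y$ itself.

Since (b) implies (a), it suffices to prove (a)⇒(c) and (c)⇒(b). For the first we need a supply of test functions.

**Lemma 4.** *Suppose that $\mathcal E_G\le C\mathcal E_H$ on nonnegative functions. Let $\Gamma\subset\mathbb R$ be a finitely generated group. Let $\tau=(\tau_1,\tau_2):\Gamma\to\mathbb R^2$ be a random function such that $\tau(y)-\tau(x)$ has the law of $\tau(y-x)$ for all $x,y$. Put*
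$$\kappa(y)=E\big[(1-|\tau_1(y)|)^+(1-|\tau_2(y)|)^+\big]\quad(y\in\Gamma),$$
*and $\kappa=0$ outside $\Gamma$. Then*
$$\sum_{k\ge0}E\kappa(S_k)\le C\sum_{k\ge0}E\kappa(T_k).\tag{6}$$

*Proof.* For finite $D\subset\Gamma$, take $g=\sum_{x\in D}1_{[x,x+\varepsilon)}$. Then $\gamma_g(s)=\sum_{x,y\in D}(\varepsilon-|s-(y-x)|)^+$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives
$$\sum_{x,y\in D}U_G(\{y-x\})\le C\sum_{x,y\in D}U_H(\{y-x\}).$$

Let $R_1,R_2$ be uniform on $[0,1]$, independent of each other and of $\tau$. Partition $\Gamma$ according to the value of $(\lfloor\tau_1+R_1\rfloor,\lfloor\tau_2+R_2\rfloor)$. Two elements $x,y$ lie in the same class with probability $\kappa(y-x)$.

Identify $\Gamma$ with some $\mathbb Z^r$, and let $J_n$ be a cube of side $n$. Apply the last inequality to the intersection of each class with $J_n$, add, and take expectations. This gives
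$$\sum_{z\in\Gamma}\frac{|J_n\cap(J_n-z)|}{|J_n|}\,\kappa(z)U_G(\{z\})\le C\sum_{z\in\Gamma}\kappa(z)U_H(\{z\}).$$
Fatou's lemma, as $n\to\infty$, yields (6). ∎

*Proof of* (a)⇒(c). By Theorem 1, Lemma 4 applies. Fix an integer $K$ with $e\,(Ee^{-Y})^K<1$. Then
$$\sum_{k>Kn}P(T_k\le n)\le e^n\sum_{k>Kn}(Ee^{-Y})^k\to0.\tag{7}$$

**Step 1: the support of $H$.** Take $\Gamma=\Gamma_G$ and $\tau(y)=(y/n,0)$. The left side of (6) is at least $\frac12U_G([0,n/2])\ge cn$. By (7), the Cesàro means of $P(T_k\in\Gamma_G)$ cannot tend to zero.

This probability is at most the $k$-th power of the total mass of the atoms of $H$. So $H$ is purely atomic.

Let $\Delta=(\Gamma_G+\Gamma_H)/\Gamma_G$, a countable group, and let $d\chi$ be the Haar probability measure on its compact dual. Then
$$P(T_k\in\Gamma_G)=\int(E\chi(Y))^k\,d\chi.$$
The atoms of $H$ generate $\Delta$, so $E\chi(Y)=1$ only for the trivial character. The Cesàro means therefore converge to the Haar measure of one point, which is zero if $\Delta$ is infinite. Hence $\Delta$ is finite, and $\Gamma_G+\Gamma_H$ is a finitely generated subgroup of $W$. We use this group as $\Gamma$ in the next two steps.

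**Step 2: the moment conditions.** Let $\ell$ be centred, and take $\tau(y)=(y/n,\ell(y)/\sqrt n)$. If $k\le cn$ with $c$ small, then $S_k\le n/2$, and Chebyshev's inequality gives $P(|\ell(S_k)|\le\sqrt n/2)\ge\frac12$. So the left side of (6) is again at least of order $n$. By (7),
$$\liminf_n\frac1n\sum_{0\le k\le Kn}P(|\ell(T_k)|\le\sqrt n)>0.\tag{8}$$

Suppose that $E\ell(Y)^2=\infty$, and let $f$ be the characteristic function of $\ell(Y)$. Fatou's lemma, applied to the symmetrization of $\ell(Y)$, gives $(1-|f(s)|^2)/s^2\to\infty$ as $s\to0$. We also have $1\{|x|\le1\}\le2\int_{-1}^1(1-|s|)e^{isx}ds$. So for every $\varepsilon>0$,
$$\sup_{k\ge\varepsilon n}P(|\ell(T_k)|\le\sqrt n)\le2\int_{-1}^1|f(s/\sqrt n)|^{\varepsilon n}ds\to0.$$
This contradicts (8).

If $\ell(Y)$ has finite variance and nonzero mean, the same supremum tends to zero by Chebyshev's inequality. Thus $E\ell(Y)^2<\infty$ and $E\ell(Y)=0$.

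**Step 3: the atoms of $H$ span $W$.** Suppose that they do not. Then some nonzero $\mathbb Q$-linear $\ell:W\to\mathbb Q$ vanishes on them, and we may scale it so that $\ell(\Gamma)\subset\mathbb Z$.

Put $\alpha=E\ell(X)/\mu_G$. The map $y\mapsto\ell(y)-\alpha y$ is centred, so Step 2 gives $\alpha\mu_H=0$. Hence $\ell(X)$ has mean zero. Its variance is positive because the atoms of $G$ span $W$.

Let $(\eta_j)_{j\in\mathbb Z}$ be a two sided random walk with $\eta_0=0$ and $Ee^{is\eta_1}=e^{-|s|^{1/2}}$. Then $\eta_j$ has the law of $j^2\eta_1$, and $\eta_1$ has a continuous positive density $f_\eta$. Take
$$\tau(y)=(y-\eta_{\ell(y)},\,0).$$
Since $\ell(T_k)=0$, the right side of (6) is at most $CU_H([0,1])<\infty$.

Let $a$ be the largest atom of $G$, and let $k\ge1$. If $y\in\Gamma$ satisfies $0\le y\le ak$ and $\sqrt k\le|\ell(y)|\le2\sqrt k$, then
$$\kappa(y)\ge\tfrac12P\big(|\eta_{\ell(y)}-y|\le\tfrac12\big)\ge\frac1{8k}\min_{|x|\le a+1}f_\eta(x).$$
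By the central limit theorem, the probability that $y=S_k$ meets these conditions has a positive limit. So $E\kappa(S_k)\ge c/k$ for large $k$, and the left side of (6) is infinite. This contradiction completes the proof of (c). ∎

For the converse we use Fourier analysis on the $d$-dimensional real vector space $\mathcal L$ of $\mathbb Q$-linear maps $W\to\mathbb R$. Let $\iota(y)=y$. Each $\theta\in\mathcal L$ is uniquely $\alpha\iota+\ell$ with $\alpha\in\mathbb R$ and $\ell$ centred. Fix a norm on the centred maps, and put $|\theta|=|\alpha|+|\ell|$. For $H$ satisfying (c), define
$$\psi(\theta)=1-Ee^{i\theta(Y)},\qquad\sigma_\delta(\theta)=\mathrm{Re}\frac1{\delta+\psi(\theta)}\ge0,\qquad\rho(\alpha)=E(1-\cos\alpha Y).$$
The elementary inequality $1-\cos(x+y)\le2(1-\cos x)+2(1-\cos y)$ will be used twice. We also have
$$\rho(\alpha)\le\mu_H|\alpha|,\qquad\int_{\mathbb R}\rho(a)a^{-2}da=\pi\mu_H.\tag{9}$$

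**Lemma 5.** *Let $H$ satisfy* (c). *There are $r,c,C>0$ such that, for $|\theta|\le r$, $0<\delta\le1$ and $b=\delta+|\ell|^2$,*
$$c\,\frac b{b^2+\alpha^2}\le\sigma_\delta(\theta)\le C\,\frac{b+\rho(\alpha)}{b^2+\alpha^2}.$$

*Proof.* Some $d$ atoms of $H$ form a basis of $W$. Their contribution gives $\mathrm{Re}\,\psi(\theta)\ge c|\theta|^2$ for small $\theta$. On the other hand, $\mathrm{Re}\,\psi(\theta)\le2\rho(\alpha)+E\ell(Y)^2$, and $E\ell(Y)^2\le C|\ell|^2$. Hence
$$cb\le\delta+\mathrm{Re}\,\psi(\theta)\le C(b+\rho(\alpha)).\tag{10}$$

Next write
$$\psi(\theta)=E(1-e^{i\alpha Y})+E(1-e^{i\ell(Y)})-E\big[(1-e^{i\alpha Y})(1-e^{i\ell(Y)})\big].$$
The first term is $-i\mu_H\alpha+o(|\alpha|)$. The second is $O(|\ell|^2)$, because $E\ell(Y)=0$. The third has modulus at most $|\alpha|E[Y\min(2,|\ell(Y)|)]$, and this expectation tends to zero with $\ell$ by dominated convergence. So for small $\theta$,
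$$|\psi(\theta)+i\mu_H\alpha|\le\tfrac12\mu_H|\alpha|+C|\ell|^2.$$
It follows that $\frac12\mu_H|\alpha|-Cb\le|\delta+\psi|\le C(b+|\alpha|)$. Also $|\delta+\psi|\ge cb$ by (10). Thus $|\delta+\psi|^2$ is comparable to $b^2+\alpha^2$. The lemma now follows from (10) and $\sigma_\delta=(\delta+\mathrm{Re}\,\psi)/|\delta+\psi|^2$. ∎

The functions $\sigma_\delta$ of two laws need not be comparable pointwise. We show instead that each is dominated by an average of translates of the other, which is enough for nonnegative $g$.

*Proof of* (c)⇒(b). The law $G$ itself satisfies (c). By Theorem 1, it suffices to show that $\mathcal E_H\le C\mathcal E_{H'}$ whenever $H$ and $H'$ both satisfy (c). Primes refer to $H'$. Take $r$ for which Lemma 5 holds for both laws. Let $|\theta|\le r_1$ and $\delta\le r_1$, where $r_1\le\min(r,1)$ is so small that $b+|\ell|\le r$.

Suppose that $a\neq0$ and $|a-\alpha|\le b$. Then $\rho(\alpha)\le2\rho(a)+2\mu_Hb$ and $a^2\le2(b^2+\alpha^2)$. Lemma 5 therefore gives
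$$\sigma_\delta(\theta)\le C\sigma'_\delta(\theta)+C\frac{\rho(a)}{a^2},\qquad\sigma'_\delta(\theta-a\iota)\ge\frac c{2b}.$$
Average the first inequality over $a\in[\alpha-b,\alpha+b]$ and use the second. We obtain
$$\sigma_\delta(\theta)\le C\int\sigma'_\delta(\theta-a\iota)\,\varpi(da),\tag{11}$$
where $\varpi$ is the unit mass at zero plus $\rho(a)a^{-2}da$. This measure is finite by (9).

Now consider the full rank lattices
$$\Lambda_H=\{\theta:\theta(\Gamma_H)\subset2\pi\mathbb Z\},\qquad\Lambda=\{\theta:\theta(\Gamma_H+\Gamma_{H'})\subset2\pi\mathbb Z\}$$
in $\mathcal L$. Let $\Omega$ be a set of representatives of the finite group $\Lambda_H/\Lambda$. The function $\psi$ is continuous and $\Lambda_H$-periodic, and its real part is positive outside $\Lambda_H$. So $\sigma_\delta\le C$ at distance greater than $r_1$ from $\Lambda_H$. Since $\sigma'_\delta$ is $\Lambda$-periodic, (11) yields
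$$\sigma_\delta(\theta)\le C+C\sum_{\omega\in\Omega}\int\sigma'_\delta(\theta-\omega-a\iota)\,\varpi(da)\qquad\text{for all }\theta\in\mathcal L,\ 0<\delta\le r_1.\tag{12}$$

Let $g\ge0$ be bounded with compact support. For any $\theta_0\in\mathcal L$, the computation behind (5) gives
$$\frac1{2\pi}\int|\hat g(\xi)|^2\sigma'_\delta(\xi\iota-\theta_0)\,d\xi=\sum_{k\ge0}(1+\delta)^{-k-1}E\big[\cos(\theta_0(T'_k))\,\gamma_g(T'_k)\big]\le\mathcal E_{H'}(g),$$
because $\gamma_g\ge0$. Also $\frac1{2\pi}\int|\hat g|^2=\gamma_g(0)\le\mathcal E_{H'}(g)$.

Put $\theta=\xi\iota$ in (12), integrate against $|\hat g(\xi)|^2d\xi/2\pi$, and let $\delta\downarrow0$. By (5), $\mathcal E_H(g)\le C\mathcal E_{H'}(g)$. Monotone convergence extends this to all Borel $g\ge0$. ∎

### 4.3 What the stable regions determine

Theorem 3 shows that an arbitrarily small change in a discrete model can both create and destroy stable regions.

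**Corollary 2.**

i) *A law satisfying* A1) *has the same stable regions as unit deterministic spacing if and only if it is concentrated on $q^{-1}\mathbb Z$ for some positive integer $q$.*

ii) *Let $G\neq H$ be concentrated on a common finite set that is linearly independent over $\mathbb Q$. Then each has a stable region that is not stable for the other.*

iii) *Let $G$ have finite support. Then $\{\beta>0:\mathrm{St}(G_\beta)=\mathrm{St}(G)\}$ is the set of positive elements of a field $\mathbb K\subset\mathbb R$ whose degree over $\mathbb Q$ divides $d$. For every other $\beta>0$, neither family contains the other.*

*Proof.* i) Here $W=\mathbb Q$, and the only centred map is zero.

ii) By symmetry it suffices to show that $\mathrm{St}(G)\subset\mathrm{St}(H)$ forces $G=H$. By Theorem 3 and independence, the two laws have the same atoms $a_1,\dots,a_d$. Let $\ell_i$ be the $i$-th coordinate in this basis of $W$. The map $\ell_i-G(\{a_i\})\iota/\mu_G$ is centred, so
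$$H(\{a_i\})/\mu_H=G(\{a_i\})/\mu_G.$$
Summing over $i$ gives $\mu_H=\mu_G$, and hence $H=G$.

iii) Let $\mathbb K$ consist of the real $\beta$ such that $\beta W\subset W$ and $y\mapsto\ell(\beta y)$ is centred whenever $\ell$ is. For $\beta>0$, the law $G_\beta$ satisfies condition (c) of Theorem 3 exactly when $\beta\in\mathbb K$.

The set $\mathbb K$ contains $\mathbb Q$ and is closed under sums and products. Multiplication by an atom of $G$ embeds it linearly in $W$. So it is a finite dimensional integral domain over $\mathbb Q$, and therefore a field. Since $W$ is a vector space over $\mathbb K$, the degree of $\mathbb K$ divides $d$.

Finally, both $G$ and $G_\beta$ have finite support, so either inclusion between their families implies equality. ∎

For instance, let $P(X=1)=p$ and $P(X=\sqrt2)=1-p$, with $0<p<1$. The centred maps are the multiples of the map with $\ell(1)=1-p$ and $\ell(\sqrt2)=-p$. For this map, $E\ell(\sqrt2X)=2(1-p)^2-p^2$. Thus $\mathbb K=\mathbb Q(\sqrt2)$ when $p=2-\sqrt2$, and $\mathbb K=\mathbb Q$ for every other $p$.
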